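\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}

\begin{document}

\title{On the Kiefer--Wolfowitz estimator at the sample maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the limit law of the nonparametric maximum likelihood estimator of a normal location mixture near the largest observations. The main assumption is that the Bayes correction for selection at the sample maximum grows faster than $\log\log n$ and has small relative variation there. Outlying means are also excluded. This covers the global null, bounded and normal priors, and the sparse mixtures of Donoho and Jin off one curve. The limit is the same for all these priors: it is the unique solution of the likelihood equations for fitting the powers $t^{-\beta}$, $1/2<\beta<1$, to a standard Poisson process. It follows that the empirical Bayes estimate of each top-ranked mean retains a random fraction of the winner's curse, with a universal limit law on $(0,1)$, whereas the fraction retained by the Bayes rule tends to zero.
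\end{abstract}

\maketitle

\section{Introduction and Main Results}

Let $X_i=\theta_i+Z_i$, $1\le i\le n$, where the $Z_i$ are standard normal and all $2n$ variables $\theta_i,Z_i$ are independent. The law of $\theta_i$ may depend on $i$ and $n$, so fixed means are allowed. Write $G_n$ for the average of these laws, $\phi$ for the standard normal density, and $f_n=\phi*G_n$. The estimator $\wh G_n$ of Kiefer and Wolfowitz (1956) maximizes $\prod_i(\phi*G)(X_i)$ over all distributions $G$. It is unique and has finitely many atoms, all within the range of the data, and $\wh f_n=\phi*\wh G_n$ satisfies
\begin{equation}\label{KW}
\sum_{i=1}^n\frac{\phi(X_i-\theta)}{\wh f_n(X_i)}\le n\quad\text{for all }\theta,\text{ with equality at the atoms of }\wh G_n;
\end{equation}
see Lindsay (1983) and Lindsay and Roeder (1993). The posterior means under $G_n$ and $\wh G_n$ are
\[
m_n(x)=x+f_n'(x)/f_n(x),\qquad \wh m_n(x)=x+\wh f_n'(x)/\wh f_n(x).
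\]

For light-tailed priors, $\wh f_n$ and $\wh m_n$ are known to be very accurate on average. In particular, the squared Hellinger error of $\wh f_n$ is at most a power of $\log n$ divided by $n$; see Ghosal and van der Vaart (2001), Zhang (2009), Jiang and Zhang (2009), and Saha and Guntuboyina (2020). Han, Mart\'inez Le\'on and Qian (2026) prove a bound of order $(\log n)^5/n$ on every unit interval, for every prior. Zhang and Volgushev (2026) remove the logarithms for finitely supported priors when the estimator is confined to a known compact set.

These results do not determine what happens at the top-ranked units, which occupy a region of probability $O(1/n)$. Let $X_{(1)}>X_{(2)}>\cdots$ be the ordered observations, and let $\theta_{(i)}$ be the mean belonging to $X_{(i)}$. The excess $X_{(1)}-\theta_{(1)}$ is the \emph{winner's curse}. The Bayes rule corrects for it by subtracting
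\[
\Delta_n(x)=x-m_n(x),
\]
and estimating this correction is a principal use of empirical Bayes methods; see Efron (2011).

On the scale of the $p$-values $1-\Phi(X_i)$, this is a problem of density estimation at zero. Woodroofe and Sun (1993) showed that the Grenander estimator is inconsistent there. Balabdaoui, Jankowski, Pavlides, Seregin and Wellner (2011), motivated in part by normal mixtures, found its Poisson limit and the limit of its relative error when the distribution function varies regularly at zero. Their method is the switching relation, which is not available for a smooth kernel. We ask the corresponding questions for the maximum likelihood estimator of the mixture model itself.

\begin{itemize}
\item[\textbf{Q1:}] Does $\wh f_n/f_n$ converge, as a process, near the sample maximum?
\item[\textbf{Q2:}] How much of the winner's curse does $\wh m_n$ remove?
\item[\textbf{Q3:}] How large are the worst errors of $\wh f_n$ and $\wh m_n$ from the bulk of the data up to $X_{(1)}$?
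\end{itemize}

Define $b_n$ by $n\int_{b_n}^\infty f_n=1$, and put
\[
\kappa_n=\Delta_n(b_n),\qquad x_n(t)=b_n-\kappa_n^{-1}\log t,\quad t>0 .
\]
We use two hypotheses.
\begin{itemize}
\item[\textbf{A1:}] For some $C$, with probability tending to one, $\max_i|\theta_i|\le(\log n)^C$ and $X_{(1)}\le b_n+1$.
\item[\textbf{A2:}] $\kappa_n/\log\log n\to\infty$, and $\Delta_n(b_n+y\log\log n)/\kappa_n\to1$ for every $y\in\RR$.
\end{itemize}

To describe the limit, let $\NN$ be a standard Poisson process with points $T_1<T_2<\cdots$. For a finite positive measure $\mu$ on $(1/2,1)$, put
\[
h_\mu(t)=1+\int t^{-\beta}d\mu(\beta),\qquad
D_\mu(\beta)=\lim_{u\to\infty}\Big\{\sum_{T_i\le u}\frac{T_i^{-\beta}}{h_\mu(T_i)}-\int_0^ut^{-\beta}dt\Big\}.
\]
The likelihood equations for fitting the intensity $h_\mu$ to $\NN$ are
\begin{equation}\label{LE}
D_\mu\le0\ \text{ on }(1/2,1),\qquad D_\mu=0\ \ \mu\text{-almost everywhere}.
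\end{equation}
By Proposition~\ref{limit} below, they almost surely have exactly one solution $\wh\mu$. Set
\[
\wh h=h_{\wh\mu},\qquad \rho(t)=-\frac{t\,\wh h'(t)}{\wh h(t)}=\frac{\int\beta t^{-\beta}d\wh\mu(\beta)}{1+\int t^{-\beta}d\wh\mu(\beta)} .
\]
These objects involve no parameters.

\begin{thm}\label{main}
Suppose that {\bf A1} and {\bf A2} hold. Then the following limits hold jointly.

\noindent(i) For the topology of uniform convergence on compact subsets of $(0,\infty)$,
\[
\frac{\wh f_n(x_n(t))}{f_n(x_n(t))}\Rightarrow\wh h(t),\qquad
\frac{\wh m_n(x_n(t))-m_n(x_n(t))}{\kappa_n}\Rightarrow\rho(t).
\]
(ii) For each fixed $i$, we have $(X_{(i)}-\theta_{(i)})/\kappa_n\to_p1$ and
\[
\frac{\wh m_n(X_{(i)})-\theta_{(i)}}{X_{(i)}-\theta_{(i)}}\to_d\rho(T_i),
\qquad\text{whereas}\qquad
\frac{m_n(X_{(i)})-\theta_{(i)}}{X_{(i)}-\theta_{(i)}}\to_p0 .
\]
The posterior law of $(\theta-m_n(b_n))/\kappa_n$ at $X_{(i)}$ tends to $\delta_0$ when computed from $G_n$. When computed from $\wh G_n$, it tends in distribution to
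$\{\delta_0(d\beta)+T_i^{-\beta}\wh\mu(d\beta)\}/\wh h(T_i)$.

\noindent(iii) With $\mathcal X_n=\{x:f_n(x)\ge f_n(b_n-1)\}\cup[b_n-1,X_{(1)}]$,
\[
\sup_{\mathcal X_n}\Big|\frac{\wh f_n}{f_n}-1\Big|\to_d\wh h(T_1)-1,\qquad
\sup_{\mathcal X_n}\frac{|\wh m_n-m_n|}{\kappa_n}\to_d\rho(T_1).
\]
For any $t_n\to\infty$, both suprema tend to zero in probability when restricted to $x\le x_n(t_n)$.
\end{thm}

Thus the fitted posterior of a top unit has a correct component and a spurious one. The spurious component lies between the observation and the midpoint of the observation and the Bayes estimate. The next three corollaries give cases in which the theorem applies.

\begin{cor}\label{fixed}
Let the $\theta_i$ have a fixed common law $G$ with $\int\exp(|\theta|^a)dG<\infty$ for some $a>0$. Suppose that $\Delta=\Delta_n$ varies regularly at $+\infty$ with positive index. Then {\bf A1} and {\bf A2} hold, and $\mathcal X_n$ may be replaced by $[x_0,X_{(1)}]$ for any fixed $x_0$.
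\end{cor}

For example, $\Delta(x)\sim x$ if $G$ has bounded support, and $\Delta(x)=x/(1+\tau^2)$ if $G=N(0,\tau^2)$. When all the means are zero we obtain
\[
\wh m_n(X_{(1)})/\sqrt{2\log n}\to_d\rho(T_1).
\]
The regular variation hypothesis of Balabdaoui et al.\ (2011) is also covered.

\begin{cor}\label{pval}
Let the $\theta_i$ have a fixed common law $G$ with $\int\exp(|\theta|^a)dG<\infty$ for some $a>0$. Suppose that the distribution function $F_0$ of $1-\Phi(X_1)$ varies regularly at zero with index $\gamma\in(0,1]$. Then $\Delta(x)\sim\gamma x$, so Corollary~\ref{fixed} applies. If $nF_0(a_n)=1$ and $\wh g_n$ is the $p$-value density induced by $\wh f_n$, then, uniformly on compact subsets of $(0,\infty)$,
\[
na_n\wh g_n(a_nt)\Rightarrow\gamma t^{\gamma-1}\,\wh h(t^\gamma).
\]
\end{cor}

\begin{cor}\label{sparse}
Let $G_n=(1-n^{-s})\delta_0+n^{-s}\delta_{\sqrt{2r\log n}}$, where $0<s<1$, $r>0$ and $r\ne(1-\sqrt{1-s})^2$. Then {\bf A1} and {\bf A2} hold.
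\end{cor}

The following proposition shows that the limits are well defined and nondegenerate.

\begin{prop}\label{limit}
Almost surely, \eqref{LE} has exactly one solution $\wh\mu$ among finite positive measures on $(1/2,1)$. It is discrete and has infinitely many atoms, which accumulate only at $1/2$. Hence $\wh h>1$ and $0<\rho<1$, and both $\wh h-1$ and $\rho$ decrease to zero. For each $\eps>0$,
\[
P\{\rho(T_1)>1-\eps,\ \wh h(T_1)>1/\eps\}>0 .
\]
\end{prop}

\begin{rem}
By Theorem~\ref{main}(ii) and (iii) and {\bf A2}, the estimate $\wh m_n(X_{(1)}-1/2)$ of $\theta_{(1)}$ has error $o_p(\kappa_n)$. This parallels the proposal of Kulikov and Lopuha\"a (2006) to evaluate the Grenander estimator slightly away from zero.
\end{rem}

\begin{rem}
Hypothesis {\bf A2} excludes the Laplace prior and other priors for which $\Delta$ stays bounded. We prove nothing about them. We also give no rate of convergence and no closed form for the law of $\rho(T_1)$.
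\end{rem}

The threshold $1/2$ is familiar from finite-dimensional problems. It is where sums of random exponentials pass from normal to stable limits (Ben Arous, Bogachev and Molchanov, 2005). It also appears in the analysis of Hartigan's two-component likelihood ratio by Bickel and Chernoff (1993) and Liu and Shao (2004). Battey, McCullagh and Xiang (2024) study the estimation of one mixing weight when the score is heavy-tailed. To our knowledge, no limit law for the unrestricted normal mixture estimator at the extreme observations has been published, even under the global null.

Two difficulties arise in the proof. The many atoms that fit the bulk of the data must be shown to reproduce $f_n$ at the edge, and Section~\ref{sec:sep} gives a deterministic theorem for this purpose. The limit problem has infinitely many observations, so strict concavity does not directly give uniqueness; Section~\ref{sec:lim} proves it by a shift argument. Section~\ref{sec:mix} relates the limit to sparse detection. The remaining proofs are in Appendix A.

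\section{Separation of Laplace transforms}\label{sec:sep}

For a measure $\nu$ on $\RR$, write $\LL\nu(v)=\int e^{-\beta v}d\nu(\beta)$. In this section $K=K_n\to\infty$, the positive measures $\nu$ and $\pi$ depend on $n$, and all terms $o(K)$ are uniform over the stated ranges.

\begin{thm}\label{sep}
Suppose that $\LL\pi(v)\le e^{o(K)}$ for $-K\le v\le5K$, and that
\begin{equation}\label{L1}
\int_u^{u+1}|\LL\nu-\LL\pi|\le e^{-u/2+o(K)},\qquad-2\sqrt K\le u\le5K-1 .
\end{equation}
Then for each $a\in(0,1/2)$ there is $c(a)\in(0,1]$ such that, for large $n$,
\[
\Big|\int_{\beta\le a}e^{-\beta v}d\nu(\beta)-\LL\pi(v)\Big|\le e^{-c(a)K},\qquad-\sqrt K\le v\le K .
\]
How large $n$ must be depends only on $a$, the sequence $K_n$ and the two $o(K)$ terms.
\end{thm}

The hypothesis gives no accuracy near $v=0$, whereas the conclusion gives exponential accuracy there. We need the following lemma, whose proof uses the standard device of amplification by a binomial tail.

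\begin{lem}\label{poly}
Let $0<a<a'<1/2$. There is $c>0$ such that, for all large $K$, some real polynomial $p$ of degree at most $K$ satisfies
\[
0\le p\le1\text{ on }[0,e],\qquad p\ge1-e^{-cK}\text{ on }[e^{-a},e],\qquad|p(z)|\le e^{-cK}\text{ for }|z|\le e^{-a'} .
\]
\end{lem}

\begin{proof}
The union of the complex disc $|z|\le e^{-a'}$ and the segment $[0,e]$ has connected complement. Consider the function that is $0$ on the disc, $1$ on $[e^{-a},e]$, and linear in between. By Mergelyan's theorem it is within $10^{-3}$ of a polynomial $q_0$, which by symmetry may be taken real. Then $q=(q_0/1.001)^2$ maps $[0,e]$ into $[0,1]$. Moreover $|q|\le0.01$ on the disc, and $q\ge0.99$ on $[e^{-a},e]$. Put
\[
B_m(w)=\sum_{j=m+1}^{2m+1}\binom{2m+1}{j}w^j(1-w)^{2m+1-j}.
\]
This polynomial maps $[0,1]$ into itself and satisfies $1-B_m(w)=B_m(1-w)$. For complex $|w|\le0.01$ we have $|B_m(w)|\le(4\cdot0.01\cdot1.01)^m\le e^{-m}$. Take $p=B_m\circ q$ with $m=\lfloor K/(3\deg q)\rfloor$.
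\end{proof}

\begin{proof}[Proof of Theorem~\ref{sep}]
We first make \eqref{L1} pointwise. The function $\LL\nu$ is convex, so at the midpoint of a unit interval it is at most its integral over that interval. Hence $\LL\nu\le e^{o(K)}$ on $[-\sqrt K-2,4K]$. Since $|\LL\nu(z)|\le\LL\nu(\operatorname{Re}z)$, and likewise for $\pi$, Cauchy's estimates show that each fixed derivative of $F=\LL\nu-\LL\pi$ is bounded by $e^{o(K)}$ on $[-\sqrt K,2K+1]$.

For a unit interval $J$, an integer $j\ge1$ and $0<\eps\le1$,
\begin{equation}\label{interp}
\sup_J|F|\le C_j\Big(\eps^{-1}\int_J|F|+\eps^j\sup_J|F^{(j)}|\Big).
\end{equation}
This follows from Taylor's formula on subintervals of length $\eps$ and the equivalence of norms on polynomials of degree less than $j$. Take $\eps=e^{-K/j}$. Since $j$ is arbitrary, we obtain $|F(u)|\le e^{-u/2+o(K)}$ on $[-\sqrt K,2K]$.

For $u\le2K$ we also have
\begin{equation}\label{neg}
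\int_{\beta<-1}e^{-\beta u}d(\nu+\pi)\le e^{-2K}\LL(\nu+\pi)(4K)\le e^{-2K+o(K)} .
\end{equation}
So $F_1(u)=\int_{\beta\ge-1}e^{-\beta u}d(\nu-\pi)$ satisfies the same bound as $F$.

Fix $0<a<a'<1/2$, and let $p(z)=\sum p_jz^j$ be given by Lemma~\ref{poly}. Cauchy's estimates give $|p_j|\le e^{-cK+j/2}$. Define $P(\beta)=p(e^{-\beta})$ for $\beta\ge-1$, and $P(\beta)=1$ otherwise. For $-\sqrt K\le v\le K$, \eqref{neg} gives
\[
\Big|\int P(\beta)e^{-\beta v}d(\nu-\pi)\Big|\le\sum_{j\le K}|p_j|\,|F_1(v+j)|+e^{-2K+o(K)}\le e^{-c'K}
\]
for some $c'>0$. Furthermore, $0\le P\le1$ and
\[
1_{\{\beta\le a\}}-e^{-cK}\le P(\beta)\le1_{\{\beta\le a'\}}+e^{-cK}.
\]
Finally, $\int_{\beta>a}e^{-\beta v}d\pi\le e^{-a(K+v)}\LL\pi(-K)\le e^{-aK+o(K)}$. Combining these bounds, for some $c''>0$,
\[
\int_{\beta\le a}e^{-\beta v}d\nu\le\LL\pi(v)+e^{-c''K},\qquad
\int_{\beta\le a'}e^{-\beta v}d\nu\ge\LL\pi(v)-e^{-c''K}.
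\]
Every number in $(0,1/2)$ can serve both as $a$ and as $a'$, so the theorem follows.
\end{proof}

\section{The limiting likelihood equations}\label{sec:lim}

We work on the almost sure event that $\NN(t)-t=O(t^{1/2+\eps})$ as $t\to\infty$, for every $\eps>0$. Write $|\mu|$ for total mass. By partial integration,
\[
S(\beta)=\lim_{u\to\infty}\int_0^ut^{-\beta}d(\NN(t)-t)
\]
exists locally uniformly on $(1/2,1)$, and $S(\beta)+1/(1-\beta)$ extends analytically to $\operatorname{Re}\beta>1/2$. Since $0\le1-1/h_\mu(t)\le|\mu|t^{-1/2}$ for $t\ge1$, the limit defining $D_\mu$ also exists locally uniformly, and
\begin{equation}\label{DS}
D_\mu(\beta)=S(\beta)-\sum_iT_i^{-\beta}\{1-1/h_\mu(T_i)\}.
\end{equation}
The series is analytic for $\operatorname{Re}\beta>1/2$.

\begin{lem}\label{unique}
The equations \eqref{LE} have at most one solution. If $\mu_1$ and $\mu_2$ solve them for two sequences that differ only in the first point, then $h_{\mu_1}(T_2)\le4h_{\mu_2}(T_2)$.
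\end{lem}

\begin{proof}
Let $\mu_1,\mu_2$ be solutions for the same sequence, with associated functions $h_1,h_2$ and $D_1,D_2$. For $y>0$ put $w(\beta)=1-e^{-(\beta-1/2)y}$. By \eqref{LE},
\begin{equation}\label{mono}
\int w\,(D_2-D_1)\,d(\mu_1-\mu_2)=\int wD_2\,d\mu_1+\int wD_1\,d\mu_2\le0 .
\end{equation}
Define
\[
\xi(v)=e^{v/2}(h_1-h_2)(e^v)=\int e^{-(\beta-1/2)v}d(\mu_1-\mu_2),\qquad H_y(v)=\xi(v)\{\xi(v)-\xi(v+y)\}.
\]
Inserting \eqref{DS} in \eqref{mono} gives
\begin{equation}\label{shift}
\sum_i\frac{H_y(\log T_i)}{T_ih_1(T_i)h_2(T_i)}\le0 .
\end{equation}
Fubini's theorem applies because $w(\beta)\le y(\beta-1/2)$ and $\sum_{T_i\ge1}T_i^{-\beta-1/2}\le C/(\beta-1/2)$. The same bound on $w$ shows that $H_y$ is integrable on $[0,\infty)$.

On $[0,\infty)$, the functions $H_y$ and $H_y'$ are bounded uniformly in $y$. Consider the terms of \eqref{shift} with $T_i>e^R$. Replacing $h_1h_2$ by $1$ changes their sum by $O(e^{-R/2})$. Partial integration against $\NN(t)-t=O(t^{3/4})$ then shows that the sum is $\int_R^\infty H_y+O(e^{-R/4})$, uniformly in $y$. Since $\xi(v)\to0$ as $v\to\infty$,
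\[
\int_R^\infty H_y\ge\frac12\int_R^\infty\{\xi(v)^2-\xi(v+y)^2\}\,dv=\frac12\int_R^{R+y}\xi^2\ge0 .
\]
So the terms of \eqref{shift} with $T_i\le e^R$ sum to at most $Ce^{-R/4}$. Letting $y\to\infty$ and then $R\to\infty$ gives
\begin{equation}\label{energy}
\sum_i\frac{(h_1-h_2)^2}{h_1h_2}(T_i)\le0 .
\end{equation}
Thus $\xi$ vanishes at every $\log T_i$. It is entire of exponential type, and the number of these zeros in $[0,R]$ grows like $e^R$. By Jensen's formula $\xi\equiv0$, and therefore $\mu_1=\mu_2$.

Now suppose that $\mu_2$ is a solution for the sequence with $T_1$ replaced by $T_1'$. The first points contribute
\[
\int w(\beta)\Big\{\frac{(T_1')^{-\beta}}{h_2(T_1')}-\frac{T_1^{-\beta}}{h_1(T_1)}\Big\}d(\mu_1-\mu_2)\ge-2
\]
to the left side of \eqref{mono}. The same argument gives \eqref{energy} with the sum over $i\ge2$ and with right side $2$. Its term $i=2$ yields $h_1(T_2)\le4h_2(T_2)$.
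\end{proof}

\begin{proof}[Proof of Proposition~\ref{limit}]
Uniqueness has just been proved. Existence and measurability follow from Lemma~\ref{ident}, applied for instance with all means zero. That lemma does not use the present proposition.

By \eqref{DS}, $D_{\wh\mu}$ is analytic on $(1/2,1)$ and tends to $-\infty$ at $1$. Its zeros can therefore accumulate only at $1/2$. If $\wh\mu$ had finite or empty support, the series in \eqref{DS} would stay bounded as $\beta\downarrow1/2$, and so $S$ would be bounded above there. But $\sqrt{2\beta-1}\,S(\beta)\to_dN(0,1)$ as $\beta\downarrow1/2$, by the central limit theorem for Poisson integrals. Hence the event $\{\limsup_{\beta\downarrow1/2}S(\beta)=\infty\}$ has probability at least $1/2$. It is a tail event for the increments of $\NN$, so its probability is one. Thus there are infinitely many atoms. The function $\rho$ decreases because $\log\wh h(e^v)$ is convex in $v$.

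Finally, fix $T_2,T_3,\ldots$, and let $T_1\downarrow0$ through values for which a solution exists. By Lemma~\ref{unique}, $\wh h(T_2)$ stays bounded, and hence so does $|\wh\mu|$. For each $\beta\in(1/2,1)$, the inequality $D_{\wh\mu}(\beta)\le0$ then shows that $T_1^{-\beta}/\wh h(T_1)$ stays bounded. So $\wh h(T_1)\to\infty$, and by convexity
\[
\liminf\rho(T_1)\ge\liminf\frac{\log\wh h(T_1)-\log\wh h(1)}{\log(1/T_1)}\ge\beta .
\]
Thus $\rho(T_1)\to1$. Given the other points, $T_1$ is uniform on $(0,T_2)$, and the last assertion follows.
\end{proof}

\section{Application to Sparse Mixtures}\label{sec:mix}

Balabdaoui et al.\ (2011) explain the inconsistency of the Grenander estimator by its inability to rule out densities that are unbounded at zero. In the present model a similar explanation can be made exact: each power $t^{-\beta}$ in $\wh h$ represents a sparse contamination that the data cannot rule out.

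Fix $\beta\in(1/2,1)$ and $c>0$, and define
\[
\vartheta_n=m_n(b_n)+\beta\kappa_n,\qquad
\frac{\eps_n}{1-\eps_n}=\frac{c\,f_n(b_n)}{\phi(b_n-\vartheta_n)},\qquad
G_n^*=(1-\eps_n)G_n+\eps_n\delta_{\vartheta_n}.
\]
Let $m_n^*$ be the Bayes rule for $G_n^*$. Let $P_n$ and $P_n^*$ be the laws of the sample when the means are i.i.d.\ from $G_n$ and from $G_n^*$.

\begin{prop}\label{contig}
Suppose that {\bf A1} and {\bf A2} hold for means drawn i.i.d.\ from $G_n$. Then $P_n^*$ is contiguous to $P_n$. Under $P_n^*$, Theorem~\ref{main}(i) holds with the same $f_n,m_n,x_n,\kappa_n$, but with \eqref{LE} solved for a Poisson process of intensity $1+ct^{-\beta}$. No estimator is both $m_n(X_{(1)})+o_p(\kappa_n)$ under $P_n$ and $m_n^*(X_{(1)})+o_p(\kappa_n)$ under $P_n^*$.
\end{prop}

When $G_n=\delta_0$, we have $\vartheta_n\sim\sqrt{2r\log n}$ and $\eps_n=n^{-s+o(1)}$, with $r=\beta^2$ and $s=1-(1-\beta)^2$. These parameters lie on the curve omitted in Corollary~\ref{sparse}. As $\beta$ runs through $(1/2,1)$ they trace its part $3/4<s<1$, which is the very sparse part of the detection boundary of Ingster (1997) and Donoho and Jin (2004). In this case the non-normal limit of the likelihood ratio goes back to Ingster.

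\appendix
\section{Proofs for Sections 1 and 4}

Until the proofs of the corollaries we assume {\bf A1} and {\bf A2}. We drop the subscript from $b_n,\kappa_n,f_n,m_n$, and put $L=\log\log n$ and $K=\kappa L$. Thus $L=o(\kappa)$. Change variables to
\[
v=\kappa(b-x),\qquad V_i=\kappa(b-X_i),\qquad\beta=(\theta-m(b))/\kappa .
\]
Then $\phi(x-\theta)=\phi(b-\theta)\exp\{(1-\beta)v-v^2/(2\kappa^2)\}$. Let $\pi$ and $\nu$ be the images under $\theta\mapsto\beta$ of
\[
\phi(b-\theta)\,dG_n(\theta)/f(b)\qquad\text{and}\qquad\phi(b-\theta)\,d\wh G_n(\theta)/f(b).
\]
The first is a probability measure with mean zero, so $\ell=\LL\pi\ge1$. Also $(\log\ell)'(v)=\{m(b)-m(x)\}/\kappa$. Since $m$ is nondecreasing, {\bf A2} gives
\begin{equation}\label{flat}
\sup_{|v|\le6K}|(\log\ell)'(v)|\to0 .
\end{equation}

The points $V_i$ have mean intensity
\[
\lambda(v)=c_ne^{v-v^2/(2\kappa^2)}\ell(v),\qquad c_n=nf(b)/\kappa .
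\]
Uniformly on $|v|\le6K$, this is $c_ne^{v+o(1)|v|}$. By {\bf A1} and independence, $\int_{-\infty}^{-\kappa}\lambda=\sum_iP(X_i>b+1)\to0$, while $\int_{-\infty}^0\lambda=1$. Hence $c_n\to1$, and $\int_{-\infty}^R\lambda\to e^R$ for every $R$. From $1\ge f(b-1)=\kappa\lambda(\kappa)/n$ we also get $\kappa\le2\log n$ for large $n$.

Moreover, $\max_iP(V_i\le R)\to0$. Otherwise, along a subsequence, some $\theta_i$ would exceed $b-O(1)$ with probability bounded away from zero, contradicting $P(X_{(1)}>b+1)\to0$. By the Poisson limit theorem for null arrays, the variables $V_{(i)}=\kappa(b-X_{(i)})$ therefore satisfy
\begin{equation}\label{pois}
(V_{(i)})_{i\ge1}\Rightarrow(\log T_i)_{i\ge1}.
\end{equation}

Put $k_\beta(v)=e^{-\beta v}/\ell(v)$ and $h_n(v)=\wh f_n(x)/f(x)=\int k_\beta(v)\,d\nu(\beta)$. Then \eqref{KW} becomes
\begin{equation}\label{Dn}
D_n(\beta):=\sum_i\frac{k_\beta(V_i)}{h_n(V_i)}-\int k_\beta\lambda\le0,\quad\text{with equality at the atoms of }\nu .
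\end{equation}
For all $v$ and $\beta$,
\begin{equation}\label{kl}
k_\beta\lambda=c_ne^{(1-\beta)v-v^2/(2\kappa^2)},\qquad k_\beta^2\lambda=c_ne^{(1-2\beta)v+\psi(v)},
\end{equation}
where $\psi(v)=-v^2/(2\kappa^2)-\log\ell(v)\le0$.

For $R\ge0$ let $S_n^R(\beta)=\sum_{V_i>R}k_\beta(V_i)-\int_R^\infty k_\beta\lambda$. Then
\begin{equation}\label{max}
E\sup_{\beta\ge\alpha}S_n^R(\beta)^2\le16\int_R^\infty k_\alpha^2\lambda .
\end{equation}
Indeed, on $v>R$ the ratio $k_\beta/k_\alpha$ is a mixture, of total weight at most one, of the indicators $1_{\{v\le u\}}$, $u\le\infty$. So it suffices to bound the supremum over $u$ of the centered sum of $k_\alpha(V_i)1_{\{R<V_i\le u\}}$. Symmetrization, followed by Doob's inequality conditionally on the $V_i$, gives \eqref{max}.

We need three lemmas. The first is a rough version of the entropy bounds of Ghosal and van der Vaart (2001) and Zhang (2009).

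\begin{lem}\label{crude}
There is a constant $C$ such that, with $Q=e^{CL}$ and probability tending to one,
\[
\int(\sqrt{h_n}-1)^2\lambda\le Q,\qquad\sum_i\{1-1/h_n(V_i)\}^2\le Q^2 .
\]
\end{lem}

\begin{proof}
By {\bf A1}, with probability tending to one all $X_i$ lie in $[-M,M]$, where $M$ is a power of $\log n$. Every normal mixture $g$ is entire with $|g(x+iy)|\le e^{y^2/2}$, so its Taylor coefficients at real points are bounded by $2$. On each unit interval, truncate the expansion about the midpoint at degree $O(\log n)$ and round the coefficients. This produces $J=\exp\{O(M\log^2n)\}$ positive functions $u_j$ such that every $g$ satisfies $g\le u_j\le g+n^{-4}$ on $[-M,M]$ for some $j$.

Put $A_j=\int_{-M}^M\sqrt{u_jf}$. By independence and the arithmetic--geometric mean inequality, $\prod_i\sqrt{u_j/f}(X_i)1_{\{|X_i|\le M\}}$ has mean at most $A_j^n$. So with probability at least $1-1/n$ it is at most $nJA_j^n$ for every $j$. Let $H^2=\int(\wh f_n^{1/2}-f^{1/2})^2$ and $\Lambda=\sum_i\log h_n(V_i)\ge0$. For the index belonging to $\wh f_n$ we have $A_j\le1-H^2/2+n^{-2}\sqrt{2M}$. Therefore
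\[
\Lambda+nH^2\le2\log(nJ)+o(1),
\]
which gives the first bound.

Let $w_i=1/h_n(V_i)$. Integrating \eqref{KW} against $G_n$ gives $\sum w_i\le n$. Hence
\[
\sum(\sqrt{w_i}-1)^2\le\sum(w_i-1-\log w_i)\le\Lambda,
\]
and so $\sum(w_i-1)^2\le\Lambda(2+\sqrt\Lambda)^2$.
\end{proof}

On the event in Lemma~\ref{crude}, $\int_u^{u+1}(\sqrt{h_n}-1)^2\le e^{-u+o(K)}$ for $-2\sqrt K\le u\le5K$. Since $\LL\nu-\LL\pi=\ell(h_n-1)$, the Cauchy--Schwarz inequality and \eqref{flat} give \eqref{L1}, with a deterministic $o(K)$. Theorem~\ref{sep} now shows that for each $a\in(0,1/2)$, with probability tending to one,
\begin{equation}\label{gap}
\Big|h_n(v)-1-\int_{\beta>a}k_\beta(v)\,d\nu(\beta)\Big|\le e^{-c(a)K},\qquad-\sqrt K\le v\le K .
\end{equation}
Let $\mu_n$ be the restriction of $\nu$ to $(1/4,\infty)$. Put $g_n=\int k_\beta\,d\mu_n$, $c_0=c(1/4)$ and $W=c_0K$.

\begin{lem}\label{tight}
We have $|\mu_n|=O_p(1)$, and for every $\eps>0$,
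\[
\lim_{\eta\downarrow0}\limsup_nP\big\{\mu_n((1/4,1/2+\eta])\ge\eps\ \text{ or }\ \mu_n([1-\eta,\infty))>0\big\}=0 .
\]
\end{lem}

\begin{proof}
\emph{Step 1: an inequality at the atoms.} We work on the event that the bounds of Lemma~\ref{crude} hold, that \eqref{gap} holds for $a=1/4$, that $\min V_i\ge-\sqrt K$, and that at most $e^{2W}$ of the $V_i$ are at most $W$. Its probability tends to one. The atoms of $\wh G_n$ do not exceed $X_{(1)}$, so those of $\nu$ are at most $2$. On $[-\sqrt K,W]$ we have $h_n\ge1/2$ and
\begin{equation}\label{lin}
\Big|1-\frac1{h_n}-\frac{g_n}{1+g_n}\Big|\le2e^{-W}.
\end{equation}
Split the sum in \eqref{Dn} at $0$ and $W$, and apply the Cauchy--Schwarz inequality to the errors. For every atom $\beta\ge\alpha$ of $\mu_n$ we obtain
\begin{equation}\label{key}
\int_{-\infty}^0k_\beta\lambda+\sum_{0<V_i\le W}\frac{k_\beta g_n}{1+g_n}(V_i)\le Y_n+U_n(\alpha).
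\end{equation}
Here $Y_n=2\sum_{V_i\le0}e^{-2V_i}=O_p(1)$, and
\[
U_n(\alpha)=\sup_{\beta\ge\alpha}|S_n^0(\beta)|+2\Big(\sum_{V_i>0}k_\alpha(V_i)^2\Big)^{1/2}+Q\Big(\sum_{V_i>W}k_\alpha(V_i)^2\Big)^{1/2}.
\]

\emph{Step 2: moment bounds.} Put
\[
\sigma(\alpha)^2=\int_0^\infty k_\alpha^2\lambda,\qquad M_n(\alpha)=\sum_{0<V_i\le W}k_\alpha(V_i)^2,\qquad\beta_*=\tfrac12\{1+\psi'(W/2)\}.
\]
We have $\psi'(0)=0$, $\psi''\le-\kappa^{-2}$ everywhere, and $\psi'=o(1)$ on $[0,W]$. So $\beta_*<1/2$ and $\beta_*\to1/2$. By \eqref{kl}, the function $q=k_{\beta_*}^2\lambda$ satisfies
\[
q(v)\le q(W/2)\exp\{-(v-W/2)^2/(2\kappa^2)\},\qquad q(0)=c_n .
\]
Also $(\log q)'=o(1)$ on $[0,W]$, so $\sigma(\beta_*)^2\ge q(W/2)$ for large $n$. Since $W/\kappa=c_0L$ and $\kappa\le2e^L$, it follows for large $n$ that
\begin{equation}\label{star}
\sigma(\beta_*)^2\ge e^{c_0^2L^2/9},\qquad\int_W^\infty k_\alpha^2\lambda\le e^{-c_0^2L^2/9}\sigma(\alpha)^2
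\end{equation}
with $\alpha=\beta_*$. The second inequality extends to all $\alpha\ge\beta_*$, because $k_\alpha/k_{\beta_*}$ is nonincreasing. Recall that $Q=e^{CL}$, and that $k_\alpha\le1$ on $v>0$. From \eqref{max}, \eqref{star} and Chebyshev's inequality we get, for all $\alpha\ge\beta_*$,
\begin{equation}\label{mom}
EU_n(\alpha)^2\le C\sigma(\alpha)^2,\qquad P\{M_n(\alpha)<\sigma(\alpha)^2/2\}\le C\sigma(\alpha)^{-2}.
\end{equation}

\emph{Step 3: the mass below $1/2+\eta$.} Fix $\eps\in(0,1)$ and a small $\eta>0$, and put $\alpha_0=1/2+\eta$. Then $\sigma(\alpha_0)^2\to1/(2\eta)$ by dominated convergence. Choose $\alpha_0>\alpha_1>\cdots>\alpha_J=\beta_*$ so that $\sigma_j=\sigma(\alpha_j)$ doubles at each step, except that it at most doubles at the last. Consider the event that
\[
M_n(\alpha_j)\ge\sigma_j^2/2\ \ (j\le J),\qquad U_n(\alpha_{j+1})\le\eps\sigma_j^2/16\ \ (j<J),\qquad Y_n\le\eps\sigma_0^2/16 .
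\]
By \eqref{mom}, its complement has probability at most $C\eps^{-2}\sigma_0^{-2}+P(Y_n>\eps\sigma_0^2/16)$. This tends to zero as $n\to\infty$ and then $\eta\downarrow0$.

On this event, suppose that $\mu_n((1/4,\alpha_0])\ge\eps$, and let $\beta$ be the largest atom in that interval. For $v>0$ we then have $g_n\ge\eps k_\beta$, and hence $g_n/(1+g_n)\ge\eps k_\beta/2$. If $\alpha_{j+1}\le\beta\le\alpha_j$, then \eqref{key} gives
\[
\eps\sigma_j^2/4\le\eps M_n(\alpha_j)/2\le Y_n+U_n(\alpha_{j+1})\le\eps\sigma_j^2/8,
\]
a contradiction. If $\beta<\beta_*$, then \eqref{lin} and Lemma~\ref{crude} give $\eps M_n(\beta_*)^{1/2}/2\le Q+2$. This contradicts \eqref{star} for large $n$.

\emph{Step 4: atoms near one, and the total mass.} By \eqref{kl}, $\int_{-\infty}^0k_\beta\lambda\ge1/\eta-o(1)$ uniformly in $\beta\ge1-\eta$. Since $Y_n+U_n(3/4)=O_p(1)$, \eqref{key} gives the assertion about $[1-\eta,\infty)$.

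Now take $\eps=1/2$ and fix a small $\eta$. Outside an event of small probability, if $|\mu_n|\ge2e^R$ then the largest atom of $\mu_n$ lies in $(\alpha_0,1)$. In that case $g_n\ge2e^Rk_1\ge1$ on $(0,R]$ for large $n$, and \eqref{key} gives
\[
\tfrac12\sum_{0<V_i\le R}k_1(V_i)\le Y_n+U_n(\alpha_0).
\]
The right side is $O_p(1)$ and does not depend on $R$. The left side converges in law to $\frac12\sum_{1<T_i\le e^R}T_i^{-1}$, which tends to infinity with $R$. Hence $|\mu_n|=O_p(1)$.
\end{proof}

\begin{lem}\label{ident}
Almost surely, \eqref{LE} has a solution $\wh\mu$, which is a measurable function of $\NN$. Jointly with \eqref{pois}, $\mu_n\Rightarrow\wh\mu$ for the weak topology on finite measures on $[1/4,2]$.
\end{lem}

\begin{proof}
By Lemma~\ref{tight}, every subsequence has a further subsequence along which $\mu_n\Rightarrow\mu$ jointly with \eqref{pois}, where $\mu$ is concentrated on $(1/2,1)$. We show that $\mu$ solves \eqref{LE}. Put
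\[
D_n^R(\beta)=\sum_{V_i\le R}\frac{k_\beta(V_i)}{h_n(V_i)}-\int_{-\infty}^Rk_\beta\lambda .
\]
By \eqref{gap}, $h_n(v)\Rightarrow h_\mu(e^v)$ locally uniformly. So $D_n^R$ converges jointly, and locally uniformly on $(1/2,1)$, to the expression defining $D_\mu$ with $u=e^R$.

For $\beta\ge\alpha>1/2$,
\[
|D_n(\beta)-D_n^R(\beta)|\le|S_n^R(\beta)|+\sum_{V_i>R}k_\alpha(V_i)\,|1-1/h_n(V_i)| .
\]
By \eqref{max} and \eqref{kl}, the supremum over $\beta\ge\alpha$ of the first term has second moment $O(e^{-(2\alpha-1)R})$. For the sum, choose $a\in(1/4,1/2)$ with $a+\alpha>1$, and put $W'=c(a)K$. On $[0,W']$, \eqref{gap} gives $|1-1/h_n(v)|\le2(1+|\mu_n|)e^{-av}$, and
\[
E\sum_{V_i>R}k_\alpha(V_i)e^{-aV_i}=O(e^{-(a+\alpha-1)R}).
\]
By Lemma~\ref{crude}, the terms with $V_i>W'$ contribute at most
\[
Q\Big(\sum_{V_i>W'}k_\alpha(V_i)^2\Big)^{1/2}=O_p\big(Qe^{-(\alpha-1/2)W'}\big)=o_p(1).
\]
Thus $\sup_{\beta\ge\alpha}|D_n-D_n^R|\to0$ in probability as $n\to\infty$ and then $R\to\infty$. It follows that $D_n\Rightarrow D_\mu$ locally uniformly on $(1/2,1)$, jointly with $\mu_n$ and the points.

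The relations $D_n\le0$ and $\int\chi D_n\,d\mu_n=0$, for continuous $\chi$ with compact support in $(1/2,1)$, pass to the limit. So $\mu$ solves \eqref{LE}. By Lemma~\ref{unique}, the conditional law of $\mu$ given $\NN$ is a point mass, the same for every subsequence. This gives both measurability and convergence of the whole sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Lemma~\ref{ident} and \eqref{gap} give $h_n(v)\Rightarrow\wh h(e^v)$ locally uniformly, jointly with \eqref{pois}. We have
\[
\wh m_n(x)-m(x)=-\kappa(\log h_n)'(v).
\]
The function $\log h_n+\log\ell=\log\LL\nu$ is convex. When convex functions converge to a smooth limit, their derivatives converge locally uniformly. With \eqref{flat}, this proves (i).

The fitted posterior of $\beta$ at $V_{(i)}$ has Laplace transform $u\mapsto\LL\nu(V_{(i)}+u)/\LL\nu(V_{(i)})$. This converges locally uniformly to $\wh h(T_ie^u)/\wh h(T_i)$, which is the transform of the stated limit. For the true posterior, when $|v|\le R$,
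\[
\int_{|\beta|>\eps}k_\beta(v)\,d\pi(\beta)\le e^{-\eps(K-R)}\{\ell(K)+\ell(-K)\}\to0 .
\]
The integral of the left side against $\lambda$ over $[-R,R]$ is the expected number of $i$ with $|V_i|\le R$ and $|\theta_i-m(b)|>\eps\kappa$. Hence $\theta_{(i)}=m(b)+o_p(\kappa)$. Also $X_{(i)}=b+o_p(1)$ and $m(X_{(i)})=m(b)+o_p(\kappa)$. Together with (i), this proves (ii).

For (iii), first consider $x\ge b-1$, that is, $v\le\kappa$. By \eqref{gap},
\[
\sup_{R\le v\le\kappa+1}|h_n(v)-1|\le e^{-W}+|\mu_n|e^{-R/4}.
\]
By convexity of $\log\LL\nu$ and \eqref{flat},
\[
\sup_{[R+1,\kappa]}|(\log h_n)'|\le2\sup_{[R,\kappa+1]}|\log h_n|+o(1).
\]
So both errors on $[R+1,\kappa]$ are negligible as $n\to\infty$ and then $R\to\infty$.

Next let $f(x)\ge f(b-1)$, so that $nf(x)\ge e^{\kappa/2}$. Jensen's inequality under the posterior gives $\exp\{\Delta_n^2/2\}\le\phi(0)/f$ everywhere. Hence $\sqrt{2\log(1/f)}$ is $1$-Lipschitz. With $\delta=1/\log n$, put
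\[
F(u)=e^{\delta^2u^2/2}f(x+\delta u)/f(x),\qquad\wh F(u)=e^{\delta^2u^2/2}\wh f_n(x+\delta u)/f(x).
\]
Uniformly in such $x$, we have $F\to1$ on $[-3,3]$, and on the event of Lemma~\ref{crude},
\[
\int_{-3}^3(\wh F^{1/2}-F^{1/2})^2\le2Q\delta^{-1}e^{-\kappa/2}\le e^{-\kappa/3}.
\]
Both functions are Laplace transforms of positive measures. As in the proof of Theorem~\ref{sep}, they and their first two derivatives are therefore bounded on $[-1,1]$. Now \eqref{interp} gives $\wh F-F=O(e^{-\kappa/12})$ on $[0,1]$, and Taylor's formula gives $(\wh F-F)'(0)=O(e^{-\kappa/24})$. Thus $\wh f_n(x)/f(x)-1$ and $\wh m_n(x)-m(x)$ are uniformly $O(e^{L-\kappa/24})=o(1)$.

Only the range $V_{(1)}\le v\le R+1$ remains, and (i) applies there. Since $\wh h-1$ and $\rho$ are nonnegative and decreasing, the limiting suprema are attained at $T_1$. This proves both assertions of (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{fixed}]
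If $\theta_0$ is a median of $G$, then $1/n\ge\{1-\Phi(b-\theta_0)\}/2$. So $L=O(\log b)$, and regular variation gives {\bf A2}. The first half of {\bf A1} follows from Markov's inequality. Since $(\log f)'=-\Delta\le-1$ eventually,
\[
\int_{b+1}^\infty f\le f(b+1)=f(b)e^{-\kappa(1+o(1))},\qquad\frac1n\ge\int_b^{b+1}f\ge\frac{f(b)}{2\kappa}.
\]
This gives the second half. Finally, $f$ is positive and eventually decreases to zero, so $[b-1,X_{(1)}]\subset[x_0,X_{(1)}]\subset\mathcal X_n$ for large $n$. The proof of (iii) applies to any set between these two.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{pval}]
Let $\bar F(x)=\int_x^\infty f$. Regular variation of $F_0$ implies $\log\bar F(x)\sim-\gamma x^2/2$. Both $\bar F/\phi$ and $f/\phi$ are Laplace transforms of positive measures, and so are log-convex. A convex function equal to $(1-\gamma)x^2/2+o(x^2)$ has derivative $(1-\gamma)x+o(x)$. Applied to $\log(\bar F/\phi)$, this gives $f/\bar F\sim\gamma x$, and so $\log f(x)\sim-\gamma x^2/2$. Applied next to $\log(f/\phi)$, it gives $\Delta(x)\sim\gamma x$.

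We have $a_n=1-\Phi(b)$. By Mills' ratio, the $p$-value $a_nt$ corresponds to $x=b-(\log t+o(1))/b$, that is, to $v=\gamma\log t+o(1)$. Also $\phi(x)\sim ba_nt$. Hence
\[
na_n\wh g_n(a_nt)=a_n\kappa\lambda(v)h_n(v)/\phi(x)=(1+o(1))\,\gamma t^{\gamma-1}h_n(v),
\]
and Theorem~\ref{main}(i) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{sparse}]
Put $\zeta=\sqrt{2\log n}$. Then $b/\zeta$ tends to the larger of $1$ and $\sqrt r+\sqrt{1-s}$, and these two numbers differ. For $x=b+o(\zeta)$, one of the two terms of $nf(x)$ is $n^{o(1)}$, and the other is $O(n^{-c})$ for some $c>0$. So $\Delta_n(x)\sim\zeta$ if the null term dominates, and $\Delta_n(x)\sim\sqrt{1-s}\,\zeta$ otherwise. This gives {\bf A2}. Both atoms of $G_n$ lie below $b$ by a positive multiple of $\zeta$. Moving from $b$ to $b+1$ therefore multiplies both normal tails by $o(1)$, which gives {\bf A1}.
\end{proof}

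\begin{proof}[Proof of Proposition~\ref{contig}]
Put $e_n=\eps_n/(1-\eps_n)=cn^{-1}\int k_\beta\lambda$. The likelihood ratio of one observation is $(1+ck_\beta)/(1+e_n)$. For every $R$,
\[
\int k_\beta\lambda\le\int_{-\infty}^Rk_\beta\lambda+\Big(n\int_R^\infty k_\beta^2\lambda\Big)^{1/2},
\]
so \eqref{kl} gives $ne_n^2\to0$. Thus
\[
\log\frac{dP_n^*}{dP_n}=c\Big\{\sum_ik_\beta(V_i)-\int k_\beta\lambda\Big\}+\sum_i\{\log(1+ck_\beta)-ck_\beta\}(V_i)+o(1).
\]
The contribution of $v>R$ is negligible for large $R$, by \eqref{max} and $|\log(1+z)-z|\le z^2$ for $z\ge0$. So, jointly with the limits in Theorem~\ref{main}, the likelihood ratio converges in law to
\[
\lim_{u\to\infty}\exp\Big(-c\int_0^ut^{-\beta}dt\Big)\prod_{T_i\le u}(1+cT_i^{-\beta}).
\]
The factor from $(0,1]$ has mean one. The remaining factor is an independent mean-one martingale in $u$, which is bounded in $L_2$ because $2\beta>1$. The limit is therefore the density, with respect to the law of $\NN$, of the Poisson process with intensity $1+ct^{-\beta}$. Le Cam's first and third lemmas give the first two assertions.

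Finally, $m_n^*(x)-m_n(x)=-\kappa\{\log(1+ck_\beta)\}'(v)$. Under $P_n^*$ we therefore have
\[
\frac{m_n^*(X_{(1)})-m_n(X_{(1)})}{\kappa}\to_d\frac{c\beta T_1^{-\beta}}{1+cT_1^{-\beta}}>0,
\]
where $T_1$ is now the first point of the new process. By contiguity, an estimator that is $m_n(X_{(1)})+o_p(\kappa)$ under $P_n$ remains so under $P_n^*$. This proves the last assertion.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Balabdaoui, F., Jankowski, H., Pavlides, M., Seregin, A. and Wellner, J. (2011). On the Grenander estimator at zero. \emph{Statist. Sinica} \textbf{21}. arXiv:0902.4453.
\item Battey, H., McCullagh, P. and Xiang, D. (2024). Non-standard boundary behaviour in two-component mixture models. arXiv:2407.20162.
\item Ben Arous, G., Bogachev, L. and Molchanov, S. (2005). Limit theorems for sums of random exponentials. \emph{Probab. Theory Related Fields} \textbf{132}.
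\item Bickel, P. and Chernoff, H. (1993). Asymptotic distribution of the likelihood ratio statistic in a prototypical non regular problem. In \emph{Statistics and Probability: A Raghu Raj Bahadur Festschrift}.
\item Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} \textbf{32}.
\item Efron, B. (2011). Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.} \textbf{106}.
\item Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} \textbf{29}.
\item Han, Y., Mart\'inez Le\'on, U. and Qian, J. (2026). Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396.
\item Ingster, Yu. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} \textbf{6}.
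\item Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} \textbf{37}.
\item Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} \textbf{27}.
\item Kulikov, V. and Lopuha\"a, H. (2006). The behavior of the NPMLE of a decreasing density near the boundaries of the support. \emph{Ann. Statist.} \textbf{34}.
\item Lindsay, B. (1983). The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.} \textbf{11}.
\item Lindsay, B. and Roeder, K. (1993). Uniqueness of estimation and identifiability in mixture models. \emph{Canad. J. Statist.} \textbf{21}.
\item Liu, X. and Shao, Y. (2004). Asymptotics for the likelihood ratio test in a two-component normal mixture model. \emph{J. Statist. Plann. Inference} \textbf{123}.
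\item Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. \emph{Ann. Statist.} \textbf{48}.
\item Woodroofe, M. and Sun, J. (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. \emph{Statist. Sinica} \textbf{3}.
\item Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. \emph{Statist. Sinica} \textbf{19}.
\item Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
\end{list}}

\end{document}
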